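# Multi-Action Restless Bandits with Weakly Coupled Constraints: A Short Proof of Exponential Convergence, and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider groups of multi-action bandit processes controlled by a policy that ranks state-action pairs through learned Q factors. The main theorem of Fu, Moran and Niño-Mora (2024) asserts that, under every such policy, the empirical state-action distribution converges to a deterministic trajectory exponentially fast in the number of processes. We show that this is false in the stated generality, and we prove a corrected theorem from Hoeffding's inequality and the Bolzano–Weierstrass theorem alone. Under every policy, the process converges exponentially fast to its set of fluid limits. The original conclusion follows whenever this set is a single point. For policies that act on counts, it holds in no other case.

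**Index Terms:** restless bandits; weakly coupled constraints; fluid limits; concentration.

## I. Introduction

### A. Overview and Motivation

A restless bandit problem [Whi88] consists of many small Markov decision processes that share a budget. Fu, Moran and Niño-Mora [FMN24] study an extension with several actions, constraints and types of process, which they call weakly coupled gangs (WCGs). Their controller learns Q factors while it operates the system, and uses them to rank the state-action (SA) pairs.

Their main result concerns the *magnitude dimension*, in which the horizon is fixed and the population grows. Theorems 1 and 2 of [FMN24] assert that the vector of SA proportions has a deterministic limit, and that any fixed deviation from it is exponentially unlikely. The argument embeds the system in continuous time, smooths and truncates the drift, and applies the averaging and large deviation theorems of [FW12]. A bound on the errors of the estimated transition probabilities is then deduced as a corollary.

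We reverse this order. The bound on the estimation errors follows directly from Hoeffding's inequality, whatever the policy. What remains is a deterministic question about sample paths on which those errors tend to zero.

### B. Results

The theorem cannot be proved as printed, because it has counterexamples. We establish the following.

1. *A correction.* The assertion fails for a two-state restless bandit, both with and without learning (Proposition 1).
2. *A short proof with no restriction on the policy.* The process converges exponentially fast to its set of fluid limits. If the fluid limit is unique, both theorems of [FMN24] hold in full (Theorem 1). The entire proof is Appendix B.
3. *A converse.* For count-based policies, uniqueness is also necessary (Theorem 2). Within that class, we therefore prove the original assertion in every case where it is true.
4. *Explicit trajectories.* We identify the limit under learned rankings (Corollary 1), and recover the later concentration theorem of [FMN26] (Corollary 2).

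Section II gives the model and the counterexamples. Section III states the two theorems, Section IV applies them, and Section V concludes. The proofs are in the appendices and use no result of [FMN24] or [FMN26].

### C. Relations to the Literature

The closest argument, and the simplest earlier one that we know, is due to Gast, Gaujal and Yan [GGY23, Section 3.4]; see also [GGY20, Lemma C.3]. For binary actions and no learning, they bound the one-step errors by Hoeffding's inequality and propagate them through a Lipschitz recursion. Our Hoeffding step is theirs, applied to each SA pair and to the rewards as well. We remove the propagation of errors: Theorem 1 needs no Lipschitz constant, rounding estimate or induction on time. This is why it applies to discontinuous and learned policies. An induction returns in Section IV, but only as a passage to the limit.

Discrete-time mean-field limits for continuous dynamics are classical [LMM07, GG11], and [GA24] treats weakly coupled systems. The later paper [FMN26] omits learning, assumes a uniform Lipschitz condition on the policy, and centres the process at its finite-population mean.

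Describing a system through all its subsequential fluid limits is an idea from queueing theory [Dai95]. Our compactness step is a finite-dimensional form of Bramson's cluster-point argument [Bra98]. Set-valued limits for discontinuous drifts, with vanishing step size, appear in [GG12, RS13]. The converse uses the method of types [CT06].

## II. The Problem

Write $[n]=\{1,\dots,n\}$ and $[n]_0=\{0,\dots,n\}$. The norm $\|\cdot\|$ is the largest absolute entry; for a trajectory, the maximum also runs over time. The horizon $T\ge1$ is finite and fixed.

### A. System Model

There are $I$ gangs. Gang $i$ has $hN_i^0$ processes, a finite state set $\mathbf S_i$ and a finite action set $\mathbf A_i$. The integer $h$ is the *scaling parameter*, and the population is $N=hN^0$, where $N^0=\sum_iN_i^0$. We take the state sets to be disjoint, with union $\mathbf S$.

An SA pair is $\iota=(s,a)\in\mathbf S_i\times\mathbf A_i$ for some $i$, and there are $\mathcal I$ such pairs. The transition probabilities form the matrix $\mathcal P=[p(\iota,s')]$. Define the row vectors of SA proportions and state proportions by

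$$
Z^h_\iota(t)=\frac{\#\{\text{processes in }\iota\text{ at time }t\}}{N},\qquad \Upsilon^h_s(t)=\sum_aZ^h_{(s,a)}(t),
\tag{1}
$$

and put $Z^h=(Z^h(t):t\in[T]_0)$. The coupling constraints have the form $\sum_\iota Z^h_\iota(t)f_\ell(\iota)=0$. They restrict the choice of policy and play no further role in our convergence proofs.

In slot $t$, process $n$ produces an *outcome* $X_n(t)\in\mathbb R^d$, where $d=|\mathbf S|+K$. It consists of the indicator vector of the next state and one reward for each of $K$ learning processes. Given the history up to and including the actions at time $t$, the outcomes are independent, and the law of each depends only on its SA pair. The mean outcome of $\iota$ is $\mu(\iota)$. Rewards are bounded, so $\|X_n(t)\|\le B$ for a constant $B$.

### B. Learning and Control

A pair $\iota$ is *visited* at time $t$ if $Z^h_\iota(t)>0$. In that case, let

$$
\hat\mu_t(\iota)=\bigl(\hat p_t(\iota,\cdot),\hat r^1_t(\iota),\dots,\hat r^K_t(\iota)\bigr)
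$$

be the average outcome of its processes. The Q-factor update of [FMN24], written in observed quantities, is

$$
\hat Q^k_{t+1}(\iota)=(1-\eta_t)\hat Q^k_t(\iota)+\eta_t\Bigl(\hat r^k_t(\iota)+\sum_{s'\notin\mathbf S^0}\hat p_t(\iota,s')\,\hat Q^k_t\bigl(s',\bar\phi^k_t(s')\bigr)\Bigr),\quad k\in[K].
\tag{2}
$$

Here $\eta_t>0$ is a step size, $\bar\phi^k_t$ is a given secondary policy, and $\mathbf S^0$ contains one reference state from each gang. The Q factors of an unvisited pair are set to zero. We abbreviate (2) as $\hat Q_{t+1}(\iota)=F_{t,\iota}(\hat Q_t,\hat\mu_t(\iota))$, where $F_{t,\iota}$ is continuous.

A measurable map $\mathfrak r$ turns the Q factors into a ranking $\mathcal R_t=\mathfrak r(\hat Q_t)$ of the SA pairs. A primary policy belongs to $\Phi^1$ if, for each $h$, its actions are a function of the time, the current states of all processes, and $\mathcal R_t$. The initial values $Z^h(0)=z_0$ and $\hat Q_0=Q_0$ are given.

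### C. The Original Assertion

We say that nonnegative random variables $V^h$ *vanish exponentially* if, for each $\epsilon>0$, there are $C>0$ and $H<\infty$ with

$$
\mathbb P\{V^h>\epsilon\}\le e^{-Ch}\qquad\text{for all }h>H.
\tag{3}
$$

Theorems 1 and 2 of [FMN24] together assert the following property for every $\varphi\in\Phi^1$.

**Exponential Convergence (EC):** *The limit $z^\varphi=\lim_{h\to\infty}\mathbb EZ^h$ exists, and $\|Z^h-z^\varphi\|$ vanishes exponentially.*

**Proposition 1.** *There is a two-state, two-action restless bandit, with all transition probabilities positive, in which $Z^h(1)$ has no deterministic limit in probability under either of the following feasible policies in $\Phi^1$:*

*(i) a policy that gives priority to the state with the larger learned Q factor;*

*(ii) a policy that ignores the ranking and gives priority to the more populated state.*

Appendix A gives the construction. The two policies correspond to two gaps in the original argument. That argument conditions on the sequence of rankings, but the resulting trajectory depends on the sequence, which remains random in (i). It also gives each process its own Poisson clocks with marginal transition rates. This loses the dependence between actions, which is decisive in (ii).

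## III. Convergence in the Magnitude Dimension

### A. Fast Convergence under Every Policy

Define the *noise* as the largest weighted estimation error,

$$
\Delta^h=\max_{t<T}\ \max_{\iota\text{ visited at }t}\ Z^h_\iota(t)\,\|\hat\mu_t(\iota)-\mu(\iota)\|.
\tag{4}
$$

A *run of size $h$* is a sequence of states, actions and outcomes that satisfies the initial condition, follows the policy, and has each outcome in the support of its law. Almost every sample path is a run. A sequence of runs is *quiet* if its sizes tend to infinity and its noise tends to zero.

**Lemma 1.** *Under any policy, for every $h$ and $\delta>0$,*

$$
\mathbb P\{\Delta^h>\delta\}\le 2T\mathcal Id\,e^{-N\delta^2/(2B^2)}.
\tag{5}
$$

*Consequently, any nonnegative measurable function $V^h$ of the run that tends to zero along every quiet sequence vanishes exponentially.*

A *fluid limit* is a limit of $Z^h$ along a quiet sequence. The fluid limits form a deterministic set $\mathscr L$, which depends on the policy and the initial values.

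**Theorem 1.** *For every primary policy $\varphi\in\Phi^1$, all secondary policies and all initial values, the set $\mathscr L$ is nonempty. For each $\epsilon>0$ there are $C>0$ and $H<\infty$ with*

$$
\mathbb P\Bigl\{\inf_{z\in\mathscr L}\ \max_{t\in[T]_0}\|Z^h(t)-z(t)\|>\epsilon\Bigr\}\le e^{-Ch}\qquad\text{for all }h>H.
\tag{6}
$$

*If $\mathscr L=\{z\}$, then EC holds with $z^\varphi=z$.*

Appendix B proves the lemma and the theorem. Inequality (6) has exactly the hypotheses of the original assertion. Inequality (5) also shows that the bound on estimated transition probabilities in [FMN24, Corollary 1] is valid for every policy, including those for which EC fails.

### B. Necessity of a Unique Fluid Limit

The *transition counts* of a slot record how many processes move from each SA pair to each state. Call a policy *count-based* if $Z^h(t)$ is determined by $h$, $t$ and the transition counts of the earlier slots.

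For example, suppose that the policy chooses its SA proportions from $h$, $t$, $\Upsilon^h(t)$ and $\mathcal R_t$. It is count-based if it ignores the ranking. By (2), it is also count-based if the rewards are functions of the transition. No continuity is required in either case.

**Theorem 2.** *Under a count-based policy, every $z\in\mathscr L$ and $\epsilon>0$ satisfy*

$$
\limsup_{h\to\infty}\frac1h\ln\mathbb P\{\|Z^h-z\|\le\epsilon\}=0.
\tag{7}
$$

*Hence EC holds if and only if $\mathscr L$ is a single point.*

Appendix C contains the proof. By (7), no closed set that omits a fluid limit can replace $\mathscr L$ in (6).

Random rewards with finitely many values can be treated in the same way. Append the indicators of the possible outcomes to $X_n(t)$, so that they enter the noise, and count outcomes in place of transitions. The proofs are unchanged.

## IV. Explicit Trajectories

To identify a fluid limit, one passes to the limit in the system equations. Since $\Upsilon^h_{s'}(t+1)=\sum_\iota Z^h_\iota(t)\hat p_t(\iota,s')$, with the sum over visited pairs, every run satisfies

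$$
\|\Upsilon^h(t+1)-Z^h(t)\mathcal P\|\le\mathcal I\Delta^h.
\tag{8}
$$

### A. Policies Based on Learned Q Factors

Start from $z(0)=z_0$ and $q_0=Q_0$. Given $z(t)$ and $q_t$, set

$$
y(t+1)=z(t)\mathcal P,\qquad
q_{t+1}(\iota)=\begin{cases}F_{t,\iota}(q_t,\mu(\iota)),&z_\iota(t)>0,\\0,&z_\iota(t)=0.\end{cases}
\tag{9}
$$

Part (a) of the next condition supplies $z(t+1)$.

**Regularity Condition:** *The following hold for each $t<T$.*

*(a) Continuity. With the ranking fixed at $\mathfrak r(q_{t+1})$, the SA proportions chosen at time $t+1$ converge to a vector $z(t+1)$ whenever $h\to\infty$ and the state proportions tend to $y(t+1)$.*

*(b) No ties. We have $\mathfrak r(q)=\mathfrak r(q_{t+1})$ for all $q$ near $q_{t+1}$ that vanish on the pairs with $z_\iota(t)=0$.*

*(c) No sparse sampling. Along every quiet sequence, each pair with $z_\iota(t)=0$ is eventually unvisited at time $t$.*

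**Corollary 1.** *Under the Regularity Condition, EC holds with $z^\varphi=(z(t):t\in[T]_0)$. For a policy that ignores the ranking, (a) alone suffices.*

Appendix D proves the corollary. Continuity is needed only along one trajectory, and (c) is automatic if every pair has positive mass.

None of the three parts can simply be dropped. Policy (i) of Proposition 1 violates only (b), and policy (ii), with constant $\mathfrak r$, violates only (a).

For (c), take one state, actions $0$ and $1$, fair Bernoulli rewards and no constraint. Rank action $1$ first exactly when its Q factor exceeds $\eta_1/2$. Let no process try action $1$ at time $0$, let one try it at time $1$, and let all take the top-ranked action at time $2$. Parts (a) and (b) hold, but a single coin toss determines $Z^h(2)$.

### B. Equicontinuous Policy Families

The next result allows ties and sparse sampling. It also allows the decision rules and the deterministic vector $Z^h(0)$ to vary with $h$ without converging.

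**Corollary 2.** *Suppose that $Z^h(t)=g^h_t(\mathcal R_t,\Upsilon^h(t))$ for $t\in[T]$. Assume that the maps $g^h_t(\varrho,\cdot)$, from state proportions to SA proportions, have a modulus of continuity common to all $h$, $t$ and rankings $\varrho$. Define*

$$
\bar z^h(0)=Z^h(0),\qquad \bar z^h(t+1)=g^h_{t+1}\bigl(\mathcal R_{t+1},\bar z^h(t)\mathcal P\bigr).
\tag{10}
$$

*Then $\|Z^h-\bar z^h\|$ vanishes exponentially. If the policy ignores the ranking, so does $\|Z^h-\mathbb EZ^h\|$.*

Appendix E gives the proof. The first statement says that the system follows the noise-free trajectory of whichever rankings it learns. It covers the usual priority rules: with an active fraction $b$, where $bN$ is an integer, the $j$th state in the ranking receives the active mass

$$
\min\Bigl\{y_j,\Bigl(b-\sum_{l<j}y_l\Bigr)^+\Bigr\},
$$

which is Lipschitz in $y$. The second statement contains [FMN26, Theorem 1], which assumes a common Lipschitz constant. The normalization by gang used there changes only constants.

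## V. Conclusions

Exponential convergence in the magnitude dimension follows from one concentration inequality and compactness. For an arbitrary policy, the limit is a set of trajectories. The conclusion of [FMN24] holds when this set is a point and, for count-based policies, only then. For policies that use the labels of individual processes, or learn from rewards with infinitely many values, we have proved sufficiency but do not claim necessity.

## Appendix A. Proof of Proposition 1

Take one gang with $N=4h$, states and actions in $\{0,1\}$, and all transition probabilities equal to $1/2$. Exactly half the processes must take action $1$; that is, $f(s,a)=a-1/2$. Let $T=K=1$, $\mathbf S^0=\{0\}$ and $Q_0\equiv1$, and let every reward equal $1$.

At time $0$, each SA pair contains $h$ processes. At time $1$, the policy selects a preferred state $\sigma$. It activates as many processes in that state as the budget allows, and spends the remainder on the other state, taking lowest labels first.

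Let $M_{s,a}$ count the processes that move from $(s,a)$ to state $1$ in slot $0$. These four variables are independent and $\mathrm{Binomial}(h,1/2)$. By (2),

$$
\hat Q_1(s,a)=1+\eta_0M_{s,a}/h.
$$

Write $Y=\Upsilon^h_1(1)=\sum_{s,a}M_{s,a}/(4h)$.

Policy (i) sorts the Q factors and sets $\sigma=1$ exactly when $\hat Q_1(1,1)>\hat Q_1(0,1)$, that is, when $M_{1,1}>M_{0,1}$. Policy (ii) sets $\sigma=1$ exactly when $Y>1/2$. In both cases $\mathbb P\{\sigma=1\}\to1/2$, by symmetry and because the probability of a tie tends to zero.

The proportion $Z^h_{(1,1)}(1)$ equals $\min\{Y,1/2\}$ if $\sigma=1$, and $(Y-1/2)^+$ if $\sigma=0$. Therefore

$$
\bigl|Z^h_{(1,1)}(1)-\sigma/2\bigr|\le|Y-1/2|\longrightarrow0\quad\text{in probability}.
$$

Its law thus converges to the uniform law on $\{0,1/2\}$. In particular, its mean tends to $1/4$, while $\mathbb P\{|Z^h_{(1,1)}(1)-1/4|>1/5\}\to1$. ∎

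## Appendix B. Proofs of Lemma 1 and Theorem 1

**Hoeffding's inequality [Hoe63, Theorem 2]:** *If $\xi_1,\dots,\xi_m$ are independent with values in $[-B,B]$, then for $x>0$,*

$$
\mathbb P\Bigl\{\Bigl|\sum_{j=1}^m(\xi_j-\mathbb E\xi_j)\Bigr|>x\Bigr\}\le2e^{-x^2/(2mB^2)}.
$$

*Proof of Lemma 1.* Condition on the history up to and including the actions at time $t$. For a visited pair $\iota$, each coordinate of $NZ^h_\iota(t)(\hat\mu_t(\iota)-\mu(\iota))$ is a centred sum of at most $N$ independent variables in $[-B,B]$. Its absolute value exceeds $N\delta$ with probability at most $2e^{-N\delta^2/(2B^2)}$. Take expectations and sum over the $T\mathcal Id$ choices of time, pair and coordinate. This gives (5).

Now fix $\epsilon>0$. There is a $\delta>0$ such that $V^h\le\epsilon$ on every run with $h>1/\delta$ and $\Delta^h\le\delta$. Otherwise, choosing a violating run for each $\delta=1/j$ would give a quiet sequence along which $V^h>\epsilon$. Hence, for $h>1/\delta$,

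$$
\mathbb P\{V^h>\epsilon\}\le\mathbb P\{\Delta^h>\delta\}.
$$

By (5), this is at most $e^{-Ch}$ for all large $h$, with $C=N^0\delta^2/(4B^2)$. ∎

*Proof of Theorem 1.* By (5), quiet sequences exist. The trajectories $Z^h$ lie in the compact cube $[0,1]^{\mathcal I(T+1)}$. Every subsequence of a quiet sequence therefore has a further subsequence along which $Z^h$ converges, and the limit belongs to $\mathscr L$ by definition. Thus $\mathscr L\ne\emptyset$, and $\operatorname{dist}(Z^h,\mathscr L)\to0$ along every quiet sequence. Lemma 1 gives (6).

If $\mathscr L=\{z\}$, then (6) says that $\|Z^h-z\|$ vanishes exponentially. Since $Z^h$ is bounded, $\mathbb EZ^h\to z$. This is EC. ∎

## Appendix C. Proof of Theorem 2

**Probability of a type [CT06, Theorem 11.1.4]:** *Let $p$ and $\hat p$ be distributions on a finite set $\mathbf S$, where $m\hat p$ has integer entries. Then $m$ independent samples from $p$ have empirical distribution $\hat p$ with probability at least $(m+1)^{-|\mathbf S|}e^{-mD(\hat p\|p)}$, where $D(\hat p\|p)=\sum_s\hat p(s)\ln(\hat p(s)/p(s))$.*

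*Proof of Theorem 2.* Let $p_*$ be the smallest positive entry of $\mathcal P$. Fix a run with population $N$ and noise $\delta$. Consider a pair $\iota$ visited at time $t<T$ by $m$ processes, and write $\hat p=\hat p_t(\iota,\cdot)$ and $p=p(\iota,\cdot)$. A run uses only transitions of positive probability, so $\ln x\le x-1$ and (4) give

$$
mD(\hat p\|p)\le m\sum_{s:\,p(s)>0}\hat p(s)\frac{\hat p(s)-p(s)}{p(s)}\le\frac{m\|\hat p-p\|}{p_*}\le\frac{N\delta}{p_*}.
$$

Suppose that the random system has reproduced the transition counts of this run before time $t$. Because the policy is count-based, it then has the same $Z^h(t)$ as the run. Given the history, its next transition counts are independent multinomials, one for each visited pair.

Multiplying the type bounds over pairs and slots shows that the system reproduces all the counts, and hence the trajectory $Z^h$ of the run, with probability at least

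$$
\exp\Bigl\{-T\mathcal I\bigl(|\mathbf S|\ln(N+1)+N\delta/p_*\bigr)\Bigr\}.
$$

Along a quiet sequence with $Z^h\to z$, this lower bound is $e^{-o(h)}$. That proves (7).

If EC held and some $z\in\mathscr L$ differed from $z^\varphi$, then (7) with $\epsilon=\|z-z^\varphi\|/3$ would contradict EC. So EC forces $\mathscr L=\{z^\varphi\}$. The other implication is Theorem 1. ∎

## Appendix D. Proof of Corollary 1

Fix a quiet sequence. We show by induction that $Z^h(t)\to z(t)$ and $\hat Q_t\to q_t$ along it. This holds for $t=0$. Assume it for some $t<T$. Then (8) gives $\Upsilon^h(t+1)\to y(t+1)$.

If $z_\iota(t)>0$, then $\iota$ is eventually visited, and (4) gives $\hat\mu_t(\iota)\to\mu(\iota)$. Continuity of $F_{t,\iota}$ yields $\hat Q_{t+1}(\iota)\to q_{t+1}(\iota)$. If $z_\iota(t)=0$, then (c) gives $\hat Q_{t+1}(\iota)=0=q_{t+1}(\iota)$ eventually.

By (b), eventually $\mathcal R_{t+1}=\mathfrak r(q_{t+1})$. By (a), $Z^h(t+1)\to z(t+1)$, which completes the induction. Thus $\mathscr L=\{z\}$, and Theorem 1 applies. If the policy ignores the ranking, the induction for $Z^h$ uses only (8) and (a). ∎

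## Appendix E. Proof of Corollary 2

Put $V_t=\|Z^h(t)-\bar z^h(t)\|$, so that $V_0=0$. By (8),

$$
\|\Upsilon^h(t+1)-\bar z^h(t)\mathcal P\|\le\mathcal I(\Delta^h+V_t).
$$

Along a quiet sequence, the common modulus of continuity shows that $V_t\to0$ implies $V_{t+1}\to0$. Lemma 1, whose proof does not use the initial condition, gives the first statement.

If the policy ignores the ranking, then $\bar z^h$ is deterministic, and $\|\mathbb EZ^h-\bar z^h\|\le\mathbb E\|Z^h-\bar z^h\|\to0$. For large $h$, the event $\|Z^h-\mathbb EZ^h\|>\epsilon$ therefore implies $\|Z^h-\bar z^h\|>\epsilon/2$. The second statement follows from the first. ∎
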